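\documentclass[preprint,11pt]{elsart}

\usepackage{amssymb,amsfonts,amsmath}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\CC}{{\mathbb{C}}}
\newcommand{\ZZ}{{\mathbb{Z}}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{Computing any root of a sparse polynomial \\ in time polylogarithmic in its degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that each of the $d$ complex roots of a polynomial with $t$ terms can be computed from its index, to relative accuracy $\eps$, by a deterministic algorithm whose bit cost is polynomial in $t$, $\log d$, $\log(1/\eps)$ and the length of the coefficients. The $d$ answers match the $d$ roots with their multiplicities, so that together they are element-wise mixed stable. Nothing is assumed about separation or conditioning. For every fixed $n$, we then compute one root of $n$ sparse equations in $n$ unknowns with positive mixed volume, with element-wise backward error $\eps$, again deterministically and in polynomial time. Lastly we observe that indexing the roots by modulus rather than by argument, or dropping the hypothesis on the mixed volume, makes these problems NP-hard.
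\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper deals with the computation of the complex roots of a polynomial
\begin{equation}\label{p} p(x):=c_1x^{a_1}+\dots+c_tx^{a_t}, \qquad 0\le a_1<\dots<a_t=d, \end{equation}
with nonzero coefficients $c_j\in\CC$. The quadratic is the case $t=3$, $d=2$. We keep $t$ moderate and let $d$ be as large as one can write down. Each coefficient is a Gaussian rational times a power $2^e$, and all integers, including $e$ and the $a_j$, are given in binary. The results are floating point numbers of the same kind. For a tolerance $0<\eps<1$ we denote by $L$ the length of the input plus $\log(1/\eps)$, and we call a quantity {\em polynomial} if it is at most $L^{{\mathcal O}(1)}$. The degree can be exponential in $L$.

A norm-wise perturbation of \eqref{p} fills in all $d+1$ coefficients. The two notions that Mastronardi and Van Dooren \cite{MVD} studied for the quadratic preserve the exponents, and are thus the appropriate ones here. {\bf Element-wise Backward Stability (EBS)} asks that the computed roots $\hat x_k$ be the exact roots of a polynomial
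\begin{center}
$\hat p(x)=\hat c_1x^{a_1}+\dots+\hat c_tx^{a_t}, \qquad |\hat c_j-c_j|\le\eps|c_j|.$
\end{center}
{\bf Element-wise Mixed Stability (EMS)} asks that the roots $\tilde x_k$ of one such $\hat p$, listed with their multiplicities, satisfy
\begin{center}
$|\hat x_k-\tilde x_k|\le\eps|\tilde x_k|, \qquad k=1,\dots,d.$
\end{center}
For $d=2$ and $\eps$ of the order of the unit roundoff, EMS can be achieved and EBS cannot \cite{MVD}. Related error measures for general $d$ are analyzed in \cite{TTV,TV}.

There is no time to print $d$ roots. The most one can hope for is to obtain $\hat x_k$ in polynomial time from the index $k$, in such a way that the $d$ separate answers satisfy EMS together. We will see that this is possible for every $p$, deterministically, and even with $\hat p=p$ (Theorem 1). We also treat $n$ sparse equations in $n$ unknowns. If $n$ is fixed and the mixed volume is positive, one root satisfying EBS can be computed deterministically in polynomial time (Theorem 3). Both are results on bit complexity: the working precision is polynomial in $L$, and we make no claim about practical speed.

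Rojas and Ye \cite{RY} asked when equations can be solved in time polylogarithmic in the degree. In one variable this is known for integer roots \cite{CKS} and, counting arithmetic operations, for real roots \cite{RY,Sag}. The closest result is that of Jindal and Sagraloff \cite{JS}, who cover the real roots by small discs in polynomial bit complexity. Complex roots have seemed harder. Detecting one on the unit circle is NP-hard \cite{Pl}, and Aldi, Gharibian and Rudolph \cite{AGR} base a complexity class, SFTA, on the search for a single root of modulus at most $1+2\log(d)/d$. Theorem 2 solves this search problem in polynomial time for monic $p$ with $\sum|c_j|\le d^{3/2}$. For systems, binomial equations are treated in \cite{PPR}, while the cost bounds of the general sparse solvers \cite{JMSW,Mal} involve the number of roots or a condition number. We know of no published bound polynomial in $L$, even for one complex root of \eqref{p}.

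We begin with one variable, where the argument is elementary and the conclusion strongest. Systems come next, and the last section shows what cannot be improved.

\section{One variable}

\subsection{Zero roots and logarithms}

If $a_1>0$, then $0$ is a root of multiplicity $a_1$. It is returned exactly and divided out. We may thus suppose that $a_1=0$ and $t\ge2$, and we put
$$ f(w):=p(e^w)=\sum_j c_je^{a_jw}, \qquad M(w):=\max_j|c_je^{a_jw}|. $$
Zeros are always counted with multiplicity. The following count is classical (see \cite{Hay}).

\begin{lemma}
Along a horizontal segment free of zeros, $\arg f$ changes by at most $t\pi$. The number of zeros between two zero-free lines $\im w=\theta$ and $\im w=\theta'>\theta$ differs from $d(\theta'-\theta)/2\pi$ by at most $t$. In particular, a horizontal strip of height $2/d$ contains at most $t$ zeros.
\end{lemma}
{\bf Proof}.
For generic real $\alpha$, the restriction of $\im(e^{-\I\alpha}f)$ to a horizontal line is a nonzero real exponential sum with $t$ terms. By Descartes' rule it has at most $t-1$ zeros, whereas a change of argument exceeding $t\pi$ would produce $t$ of them. Now apply the argument principle to a long rectangle. Along its right and left sides the changes of argument tend to $d(\theta'-\theta)$ and $0$.
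\hfill\qed

We also need to know that $f$ is not too small away from its zeros. The use of derivatives below is a standard device for exponential sums \cite{Tij}.

\begin{lemma}
If $0<\delta\le1/d$ and $f$ has no zero at distance less than $\delta$ from $w$, then
$$ |f(w)|\ge\left(\frac{\delta}{4td}\right)^{3t}M(w). $$
\end{lemma}
{\bf Proof}.
Let term $j$ be the largest at $w$ and put $\kappa:=\delta/(4td)$. The operator $\prod_{i\ne j}(\partial_w-a_i)$ maps $f$ to a nonzero integer multiple of this term, and the moduli of its coefficients add up to at most $(2d)^{t-1}$. Hence $|f^{(m)}(w)|\ge M(w)/(2d)^{t-1}$ for some $m<t$. Cauchy's estimate then gives a point $z$ with $|z-w|=\delta/2$ and $|f(z)|\ge\kappa^{t-1}M(w)$.

The function $h:=\log(etM(w)/|f|)$ is harmonic and nonnegative on the disc of radius $\delta$ about $w$. Since $et\le1/\kappa$, we have $h(z)\le t\log(1/\kappa)$. Harnack's inequality $h(w)\le3h(z)$ completes the proof.
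\hfill\qed

\subsection{Preliminary scaling}

No single scaling suits $f$ everywhere, but polynomially many suffice along a horizontal line. Local approximations guided by the Newton polygon are used for dense polynomials in \cite{IM}.

{\bf Scaling the variable}\\
Terms $i$ and $j$ have equal modulus when $\re w$ equals $\tau_{ij}:=\log|c_i/c_j|/(a_j-a_i)$. We define the local scale
$$ \rho(\sigma):=\max\Big(1/d,\ \min_{i\ne j}|\sigma-\tau_{ij}|\Big), $$
and fix an integer $R\ge\max|\tau_{ij}|+7+\log t$ of polynomial length. For $|\re w|\ge R$ the first or the last term dominates, and $|f|\ge M/2$.

A segment in $|\re w|\le R$ is called {\em admissible} if it is horizontal, or if it is vertical with abscissa $\sigma$ and length at most $\rho(\sigma)$. Its endpoints will always have coordinates in $\mathbb{Q}+\pi\mathbb{Q}$ of polynomial length. We cut such a segment into $J$ pieces
$$ w=w_0+sv, \quad -1\le s\le1, \qquad |v|\le\rho(\re w_0)/2. $$
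A vertical segment is a single piece. On a horizontal one we advance by steps between $\rho/4$ and $\rho/2$. As $\rho$ is $1$-Lipschitz,
$$ J={\mathcal O}\Big(1+\int_{-R}^R\frac{d\sigma}{\rho(\sigma)}\Big)={\mathcal O}(t^2\log(Rd)), $$
which is polynomial.

{\bf Scaling the function}\\
On each piece we select a term $j$ of modulus at least $M(w_0)/2$ at $w_0$, and we put $F(s):=f(w)/(c_je^{a_jw})$. The ratio of terms $i$ and $j$ has modulus $\exp((a_i-a_j)(\re w-\tau_{ij}))$, which is at most $2$ at $w_0$. Let $s$ be complex with $|s|\le2$. If $\rho(\re w_0)=1/d$, this exponent changes by at most $1$. Otherwise it is multiplied by a number in $[0,2]$. In both cases the ratio stays below $6$, so
\begin{equation}\label{F} |F|\le6t, \qquad |f|/M\le|F|\le6|f|/M \qquad (|s|\le2). \end{equation}

The Taylor coefficients of $F$ are
$$ F_m=\sum_i\frac{c_i}{c_j}\,e^{(a_i-a_j)w_0}\,\frac{((a_i-a_j)v)^m}{m!}, \qquad |F_m|\le6t\,2^{-m}. $$
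They can be evaluated to $b$ bits in time polynomial in $L$, $m$ and $b$. Indeed, each ratio of terms is $e^z$ with $\re z\le\log2$ and $\log(1+|z|)$ polynomial. Such a number is either negligible or is obtained after reducing $\im z$ modulo $2\pi$. This gives the following routine.

\begin{lemma}
Let $S$ be an admissible segment and $0<\eta<1$. In time polynomial in $L$ and $\log(1/\eta)$ one can
\begin{enumerate}
\item[(a)] run a test that accepts $S$ if $|f|\ge\eta M$ on $S$, and only if $|f|\ge\eta M/15$ on $S$;
\item[(b)] compute the change of $\arg f$ along $S$ to within $1/2$, provided $|f|\ge\eta M$ on $S$.
\end{enumerate}
\end{lemma}
{\bf Proof}.
On each piece, truncation and rounding give a polynomial $P$ over $\mathbb{Q}(\I)$, of degree ${\mathcal O}(\log(tJ/\eta))$, with $|F-P|\le\eta/(10J)$ on $[-1,1]$. Sturm sequences decide whether $|P|^2>\eta^2/4$ on $[-1,1]$. We accept if this holds on all pieces, and (a) follows from \eqref{F}.

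In case (b) we have $|F/P-1|\le1/(9J)$, so the changes of $\arg F$ and $\arg P$ differ by at most $1/(4J)$. The change of $\arg P$ is determined by a Cauchy index and the values $P(\pm1)$. We add $2a_j\im v$ to it and evaluate the result to within $1/(4J)$. Sturm sequences and Cauchy indices take polynomial time \cite{BPR}.
\hfill\qed

\subsection{Calculating the roots}

We bisect rectangles and count zeros by the argument principle, as in \cite{Wilf}. The order of the cuts is essential. A long vertical cut can pass close to exponentially many zeros, so all horizontal cuts are made first.

Let $h:=\min(\eps/8,1/d)$, let $m$ be the least integer with $2R(3/5)^m\le h$, and put
$$ \delta:=3^{-m}/(30t), \qquad \eta:=(\delta/(4td))^{3t}. $$
Both $m$ and $\log(1/\eta)$ are polynomial.

{\bf Choosing a cut}\\
Take a horizontal segment, or a vertical one of length at most $h$, and shift it perpendicularly by $0,-3\delta,\dots,-3t\delta$. The zeros within $\delta$ of these $t+1$ candidates lie in a horizontal strip of height $2/d$. By Lemma 1 there are at most $t$ of them, and each is within $\delta$ of only one candidate. Lemma 2 thus shows that some candidate passes the test of Lemma 3(a). We take the first that does.

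{\bf Bisection}\\
Applying this rule to $[-R,R]$ gives a height $\theta_0\in[-h/10,0]$. The rectangle $[-R,R]\times[\theta_0,\theta_0+2\pi]$ contains exactly one logarithm of each root of $p$. We cut it $m$ times horizontally and then $m$ times vertically, always applying the rule to the midline of the current rectangle. Each cut divides a side into parts between $2/5$ and $3/5$ of its length, because the sides remain longer than $3^{-m}$ and the shifts are at most $3^{-m}/10$. The vertical cuts thus have length at most $h\le1/d$. Since also $\rho(\pm R)>2\pi$, the sides of all rectangles are admissible.

On all these sides $|f|\ge\eta M/15$. Lemma 3(b), used with $\eta/15$, gives the change of argument around a rectangle to within $2<\pi$, and hence its exact number of zeros. Let $\nu$ be this number for the lower or left part. If $k\le\nu$ we continue in that part. Otherwise we continue in the other part, with $k-\nu$ in place of $k$. We end in a rectangle with sides at most $h$, and return the exponential of its center with relative error at most $\eps/4$.

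The cut made in a rectangle does not depend on $k$. All runs therefore descend the same binary tree, and a leaf containing $\nu$ zeros is reached by exactly $\nu$ indices. Number the zeros in the order of the leaves. Lemma 1, applied between $\theta_0$ and the two horizontal sides of a leaf, relates the index of a zero to its height. We have arrived at the following theorem.

\begin{theorem}
There is a deterministic algorithm which, given $p$ as in \eqref{p} with $p(0)\ne0$, a tolerance $\eps$ and an index $k\in\{1,\dots,d\}$, returns a floating point number $\hat x_k$ in time polynomial in $L$. For given $p$ and $\eps$, the roots of $p$ can be numbered $x_1,\dots,x_d$, with their multiplicities, so that
$$ |\hat x_k-x_k|\le\eps|x_k|, \qquad k=1,\dots,d. $$
In particular the $\hat x_k$ satisfy EMS. The $x_k$ have arguments $\theta_k\in(-\eps,2\pi)$ with
$$ \theta_k\le\theta_l+\eps \quad (k<l), \qquad |k-d\theta_k/2\pi|\le t+1. $$
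\end{theorem}

The algorithm is summarized in Appendix B. It does not decide whether two roots coincide or whether a root is real.

\subsection{A root of small modulus}

The problem of \cite{AGR} asks for a root in a prescribed disc. Ordering by modulus is hard (Section 4), but a short list of indices is enough for this purpose.

\begin{theorem}
Let $p$ be monic with $p(0)\ne0$, let $H:=\sum_j|c_j|$ and let $0<\kappa\le1/2$. In time polynomial in $L$ and $1/\kappa$ one can list a set of indices that contains a $k$ with $|x_k|^{(1-\kappa)d}\le H$.
\end{theorem}
{\bf Proof}.
Let $q$ be the least prime dividing none of the numbers $d-a_j$, $j<t$. It is polynomial, since they have at most $t\log_2d$ prime factors in all. Put
$$ \sigma_1:=\frac{\log H}{(1-\kappa)d}, \qquad B:=\frac{8t}{\kappa d}, \qquad r_0:=\frac{3B}{\kappa}. $$
The mean of $f(w)e^{-dw}$ over the $q$ points $\sigma_1+B+2\pi\I l/q$ is $1$. So its modulus is at least $1$ at one of them, of height $\theta$ say. We claim that $f$ has a zero with $\re w\le\sigma_1$ and $|\im w-\theta|\le r_0$.

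Let $\Pi(s):=B/(\pi(B^2+s^2))$ be the Poisson kernel, and define
$$ I(\sigma):=\int_\RR\Pi(s)\log|f(\sigma+\I\theta+\I s)|\,ds, \qquad I_r(\sigma):=\int_{-r}^r\log|f(\sigma+\I\theta+\I s)|\,ds, $$
so that $I=\int_0^\infty|\Pi'(r)|\,I_r\,dr$. As $f(w)e^{-dw}$ is bounded for $\re w\ge\sigma_1$, Poisson's inequality gives $I(\sigma_1)\ge d\sigma_1$. Since $I(0)\le\log H$, we get $I(\sigma_1)-I(0)\ge\kappa d\sigma_1$.

By the Cauchy--Riemann equations, $I_r'(\sigma)$ is the change of $\arg f$ along the right side of the half-strip $\re w\le\sigma$, $|\im w-\theta|\le r$. If the claim fails, the argument principle and Lemma 1 bound this change, for almost all $r$ and $\sigma\le\sigma_1$, by $2\pi t$ when $r\le r_0$ and by $4\pi t+2dr$ when $r>r_0$. Hence
$$ \frac{I(\sigma_1)-I(0)}{\sigma_1}\le4\pi t\,\Pi(0)+2d\int_{r_0}^\infty r|\Pi'(r)|\,dr\le\frac{4t}{B}+\frac{4dB}{\pi r_0}<\kappa d, $$
a contradiction. By Theorem 1 it now suffices to list the indices that lie, modulo $d$, within $5t/\kappa^2$ of one of the numbers $dl/q$.
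\hfill\qed

For $\kappa=1/5$, $H\le d^{3/2}$ and $d\ge100$, this root has modulus at most $d^{15/(8d)}<1+2\log(d)/d$. Theorem 1 approximates it to any polynomial number of digits. For large $d$, this covers the search problem of \cite{AGR} whenever the polylogarithmically many coefficients have modulus ${\mathcal O}(d)$.

\section{Several variables}

We now consider the system
\begin{equation}\label{sys} p_j(x):=\sum_{a\in A_j}c_{ja}x^a=0, \qquad j=1,\dots,n, \end{equation}
with $A_j\subset\ZZ^n$, $|A_j|\le t$ and $c_{ja}\ne0$. Let $V$ be the mixed volume of the convex hulls of the $A_j$, normalized to be the number of roots in $(\CC^*)^n$ for generic coefficients. We assume only that $V>0$. The number $n$ is fixed, and the positive constants $c,C,C_1,\dots$ and the exponents of all polynomial bounds may depend on it. Vectors carry the maximum norm.

Two difficulties are new. We have no analogue of Lemma 1 with which to count roots exactly, and the equations may oscillate at exponentially different rates. We will solve the slow equations first, at a place where the fast ones are still certain to have approximate roots.

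\subsection{Preliminary scaling}

A {\em standard system} of order $m\le n$ and size $K$ consists of functions
$$ F_j(y)=\sum_{a=1}^{t_j}\omega_{ja}\exp(\lambda_jg_{ja}(y)), \qquad j=1,\dots,m, $$
on the polydisc $|y|<1$ in $\CC^m$. Here $|\omega_{ja}|=1$, the rates $\lambda_j$ are rational, the $g_{ja}$ are holomorphic with $g_{ja}(0)$ real, and
\begin{enumerate}
\item[(S1)] $g_{j1}=0$ and $g_{j2}=y_j$;
\item[(S2)] $\re g_{ja}(y)\le0$ whenever $y$ is purely imaginary;
\item[(S3)] the $g_{ja}$ are $K$-Lipschitz, $t_j\le K$ and $K^{5n}\le\lambda_j\le2^K$.
\end{enumerate}
The integer $K$ is always taken larger than a constant depending on $n$. We write $M_j(y)$ for the largest modulus of a term of $F_j$, so that $1\le M_j\le e^{K\lambda_j}$.

A number or function is called {\em computable} if its Taylor coefficients up to order $N$ can be found to absolute accuracy $2^{-b}$ in time polynomial in $L$, $N$ and $b$. All our standard systems will have computable data and polynomial size.

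\begin{lemma}
If $V>0$, then \eqref{sys} can be turned in polynomial time into a standard system of order $n$ and polynomial size $K\ge\log_2(8/\eps)$. The transformation consists of a relative change of at most $\eps/8$ in each coefficient, a division of each equation by one of its terms, and an affine change of the variable $w=\log x$.
\end{lemma}
{\bf Proof}.
We perturb the coefficients so that the numbers $\gamma_{ja}:=\log|c_{ja}|$ are rational. Call a choice of pairs $a_j,a_j'\in A_j$ a {\em cell} if the vectors $b_j:=a_j'-a_j$ are independent and there is a $\sigma\in\RR^n$ such that, for each $j$, both $a_j$ and $a_j'$ maximize $\gamma_{ja}+\langle a,\sigma\rangle$ on $A_j$. For generic $\gamma$, the numbers $|\det(b_1,\dots,b_n)|$ of the cells add up to $V$ \cite{HS}. So one of them is at least $V/t^{2n}$, and by a limit this holds for every $\gamma$. We inspect all choices and keep a cell with the largest determinant.

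For $a\in A_j$, write $a-a_j=\sum_i\alpha_ib_i$, and let ${\mathcal A}_j$ be the set of these rows $\alpha$. It contains the $j$th unit vector. By monotonicity of the mixed volume, a matrix with one row from each ${\mathcal A}_j$ has determinant at most $t^{2n}$ in modulus. Lemma 6 in Appendix A then gives rates with $|\alpha_i|\lambda_i\le Ct^{2n}\lambda_j$ for all $\alpha\in{\mathcal A}_j$.

Put $y_j:=\langle b_j,w-\sigma\rangle/\lambda_j$ and divide $p_j$ by its term $a_j$. Then $g_{ja}$ is a nonpositive constant plus the real linear form $\sum_i\alpha_i\lambda_iy_i/\lambda_j$. This gives (S1) and (S2). We get (S3) by taking $K$ polynomial and large enough, and multiplying the rates by a common factor so that the smallest is $K^{5n}$.
\hfill\qed

\subsection{Slow and fast equations}

Take a standard system and order it so that $\lambda_1\le\dots\le\lambda_m$. For $0<\rho\le1$, the substitution $y\mapsto\rho y$ replaces $\lambda_j$ by $\rho\lambda_j$ and $g_{ja}(y)$ by $g_{ja}(\rho y)/\rho$. We can therefore suppose that $\lambda_1=K^{5n}$. Let $k$ be the first index with
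\begin{equation}\label{gap} \lambda_{k+1}\ge\lambda_k^{C_*}, \end{equation}
and let $k=m$ if there is none. The integer constant $C_*$ is chosen in Section 3.3. We call the equations $j\le k$ {\em slow} and the others {\em fast}. Notice that $\lambda_k$ is polynomial.

Put $\eta:=2^{-3K}$. By truncating and rounding Taylor series, we compute polynomials over $\mathbb{Q}(\I)$ such that, for $|y|\le7/8$,
$$ |E_{ja}-\omega_{ja}e^{\lambda_jg_{ja}}|\le\eta \quad (j\le k), \qquad |G_{ja}-g_{ja}|\le\eta/\lambda_j \quad (j>k). $$
By Cauchy's estimates, degrees ${\mathcal O}(K\lambda_k)\le\lambda_k^2$ suffice. To guard against degeneracy, each slow equation receives one perturbation parameter:
$$ P_j(y,\xi_j):=\sum_{a=1}^{t_j}(1+\eta\,\xi_j^{\,a})E_{ja}(y), \qquad 0\le\xi_j\le1. $$

Now choose two terms $a_j\ne a_j'$ in each fast equation and put $\ell_j:=G_{ja_j'}-G_{ja_j}$. Let $Y$ be the set of all $(\xi,\theta,y)\in[0,1]^k\times\RR^{m-k}\times\CC^m$ with $|y|\le1/2$ and
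\begin{equation}\label{Y}
\begin{array}{ll}
P_j(y,\xi_j)=0 & (j\le k),\\[2pt]
\ell_j(y)=\I\theta_j \quad\mbox{and}\quad \re G_{ja}(y)\le\re G_{ja_j}(y)\ \mbox{ for all } a \quad & (j>k).
\end{array}
\end{equation}
At such a point the slow equations hold, and each fast equation has two largest terms. The set $Y$ is compact, and $|\theta|\le2K$ on it. The central fact is that it is large.

\begin{lemma}
For some choice of the pairs $a_j,a_j'$, the projection of $Y$ on the space $\RR^m$ of the $(\xi,\theta)$ has measure at least $\lambda_k^{-C}$, where $C$ does not depend on $C_*$.
\end{lemma}
{\bf Proof}.
We compare Monge--Amp\`ere masses, as in the asymptotic theory of exponential sums \cite{Kaz}; see also \cite{Kho}. Write $dd^c=(\I/\pi)\partial\bar\partial$. Fix a smooth function $0\le\chi\le1$ that equals $1$ for $|y|\le1/4$ and $0$ for $|y|\ge1/2$. For bounded plurisubharmonic functions $u_j$ on $|y|<7/8$, put
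$$ {\mathcal I}(u):=\int\chi\;dd^cu_1\wedge\dots\wedge dd^cu_m. $$
We need two facts from \cite[Chapter III]{Dem}. The first is that, if $|u_j|,|v_j|\le B$ and $|u_j-v_j|\le s$, then
\begin{equation}\label{CLN} |{\mathcal I}(u)-{\mathcal I}(v)|\le CsB^{m-1}. \end{equation}
To see this, change one function at a time, move $dd^c$ onto $\chi$, and apply the Chern--Levine--Nirenberg inequality. The second is the Poincar\'e--Lelong formula: if $P$ vanishes identically on no component of an analytic cycle $X$, then $dd^c(\log|P|\,[X])$ is the current of integration on the intersection of $X$ with $P=0$, counted with multiplicities.

For holomorphic $g_a$ and $\beta>0$, consider the smoothed maximum $u:=\frac1{2\beta}\log\sum_a|e^{\beta g_a}|^2$. It tends uniformly to $\max_a\re g_a$ as $\beta\to\infty$, and differentiation gives
\begin{equation}\label{soft}
dd^cu=\frac\beta\pi\sum_{a<a'}q_aq_{a'}\,(g_{a'}-g_a)^*dA, \qquad q_a:=\frac{|e^{\beta g_a}|^2}{\sum_b|e^{\beta g_b}|^2},
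\end{equation}
where $dA$ is the area form of $\CC$. In a wedge product of such sums all terms are nonnegative.

{\bf A lower bound}\\
Let $u_j$ be the smoothed maximum of the $g_{ja}$, with $\beta$ large. On the set $|\re y|\le1/(\beta K)$, $|\im y|\le1/8$, conditions (S2) and (S3) give $\re g_{ja}\le1/\beta$. By (S1) we then have $q_1q_2\ge e^{-6}K^{-2}$ in each equation. This set has volume $(2\beta K)^{-m}$. Keeping only the pairs $(1,2)$ in \eqref{soft}, we find
$$ {\mathcal I}(u)\ge cK^{-3m}. $$

{\bf Inserting the slow equations}\\
For $j>k$ let $v_j$ be the smoothed maximum of the $G_{ja}$. For $j\le k$ we take the plurisubharmonic function
$$ v_j(y):=\frac1{\lambda_j}\int_0^1\log|P_j(y,\xi)|\,d\xi. $$
If $Q$ has degree at most $K$ and its largest coefficient has modulus $A$, then $\int_0^1\log|Q|$ is within $CK$ of $\log A$. This follows by factoring $Q$, since $\int_0^1\log|\xi-z|\,d\xi\ge\log(1+|z|)-C$ for all $z\in\CC$. For $Q=P_j(y,\cdot)$ we have $\eta M_j/2\le A\le2KM_j$.

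Hence, for all large $\beta$ and all $j$, we have $|u_j-v_j|\le CK/\lambda_1=CK^{1-5n}$ and $|u_j|,|v_j|\le2K$. The error in \eqref{CLN} is at most $CK^{m-5n}\le CK^{-3m-1}$. As $K$ is large, it follows that
\begin{equation}\label{low} {\mathcal I}(v)\ge cK^{-3m}/2. \end{equation}

{\bf An upper bound}\\
Since the $v_j$ are bounded, we may apply Fubini's theorem and the Poincar\'e--Lelong formula $k$ times. For almost all $\xi$, the equations $P_j(y,\xi_j)=0$ thus define a cycle $X_\xi$ of codimension $k$ in $|y|<7/8$, and
$$ \lambda_1\cdots\lambda_k\,{\mathcal I}(v)=\int_{[0,1]^k}\int_{X_\xi}\chi\;dd^cv_{k+1}\wedge\dots\wedge dd^cv_m\;d\xi. $$
We expand the right side by \eqref{soft} into at most $K^{2m}$ terms, one for each choice of pairs. For one such choice, define
$$ S(y):=\sum_{j>k}\Big(2\max_a\re G_{ja}(y)-\re G_{ja_j}(y)-\re G_{ja_j'}(y)\Big)\ \ge\ \sum_{j>k}|\re\ell_j(y)|. $$
The product of the weights $q$ in this term is at most $e^{-2\beta S(y)}$. Let $S_0(\xi,\theta)$ be the minimum of $S$ over the points with $|y|\le1/2$, $P_j(y,\xi_j)=0$ for $j\le k$, and $\im\ell(y)=\theta$. Let it be $+\infty$ if there are none. By compactness, $S_0$ vanishes exactly on the projection of $Y$.

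We now integrate with respect to $\zeta=\ell(y)\in\CC^{m-k}$. For almost all $\zeta$ the points of $X_\xi$ above $\zeta$ are isolated. By B\'ezout's inequality their total multiplicity is at most $\lambda_k^{2m}$. The substitution $\zeta=\sigma/\beta+\I\theta$ absorbs the factor $\beta^{m-k}$, and our term is at most
$$ \lambda_k^{2m}\int_{\RR^{m-k}}e^{-\sum_j|\sigma_j|}\,d\sigma\ \iint e^{-\beta S_0(\xi,\theta)}\,d\xi\,d\theta. $$
The last integrand vanishes for $|\theta|>2K$. As $\beta\to\infty$, its integral tends to the measure of the projection of $Y$. Comparing with \eqref{low}, one of these measures is at least $cK^{-5m}\lambda_k^{-2m}$.
\hfill\qed

\subsection{Calculating a root}

We show by induction on $m$ that one can find, in polynomial time, a computable point $y$ with
\begin{equation}\label{res} |y|\le3/4, \qquad |F_j(y)|\le2^{-K}M_j(y), \quad j=1,\dots,m. \end{equation}

We try all choices of pairs and apply Lemma 7 of Appendix A to $Y$, treating $\re y$ and $\im y$ as $2m$ real coordinates. By Lemma 5 it succeeds for some choice, with $D=\lceil\lambda_k\rceil^{C}$. It returns a center $(\xi^0,\theta^0)$, a radius $r$ with $\lambda_k^{-C_1}\le r\le1$, and a holomorphic section. Fixing $\xi=\xi^0$, we obtain a computable holomorphic map
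$$ \theta\mapsto y(\theta), \qquad \theta\in\CC^{m-k}, \quad |\theta-\theta^0|<r, $$
with $|y(\theta)|\le3/4$, which satisfies \eqref{Y} for real $\theta$. By the identity theorem, the equations $P_j=0$ and $\ell_j=\I\theta_j$ also hold for complex $\theta$.

{\bf The slow equations}\\
At every point $y(\theta)$ and for $j\le k$, the equation $P_j=0$ gives
$$ |F_j|\le K\eta+\eta\sum_a|E_{ja}|\le3K\eta M_j\le2^{-K}M_j. $$
If $k=m$, which includes the case $m=1$, there is no variable $\theta$ and we have found our point.

{\bf The fast equations}\\
If $k<m$, substitute $\theta=\theta^0-\I ry'/2$ with $|y'|<1$. For $j>k$ put
$$ \lambda_j':=\frac{r\lambda_j}{2}, \qquad g_{ja}'(y'):=\frac2r\,(G_{ja}-G_{ja_j})(y(\theta))-\I\alpha_{ja}. $$
The real constant $\alpha_{ja}$ is chosen to make $g'_{ja}(0)$ real, and the resulting phase is absorbed in $\omega_{ja}$. We check that this is a standard system of order $m-k$.

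The terms $a_j$ and $a_j'$ give $0$ and $y_j'$, which is (S1). Imaginary $y'$ correspond to real $\theta$, so the inequalities in \eqref{Y} give (S2). By Cauchy's estimates the $g_{ja}'$ are $(CK/r)$-Lipschitz. We can thus take a size $K'$ with $\max(3K,CK/r)\le K'\le\lambda_k^{C_2}$, which is polynomial. Neither $C_1$ nor $C_2$ depends on $C_*$. Choosing $C_*\ge C_1+5nC_2+1$, we get $\lambda_j'\ge(K')^{5n}$ from \eqref{gap}. This proves (S3).

The induction hypothesis gives a point $y'$, and hence a point $y$. Replacing $G_{ja}$ by $g_{ja}$ changes each term by a relative amount at most $2\eta$. So for $j>k$,
$$ |F_j(y)|\le(2K\eta+2^{1-K'})M_j(y)\le2^{-K}M_j(y), $$
and \eqref{res} holds. There are at most $n$ levels of recursion, so the total time is polynomial.

We apply this to the system of Lemma 4. By \eqref{res}, a relative change of at most $\eps/8$ in the largest term of each equation makes $x=e^w$ an exact root. We round $x$ so that each monomial of \eqref{sys} changes by a relative amount at most $\eps/8$, which takes polynomially many digits, and absorb these changes in the coefficients too. This establishes the following theorem.

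\begin{theorem}
For every fixed $n$ there is a deterministic algorithm with the following property. Given a system \eqref{sys} with positive mixed volume and a tolerance $\eps$, it returns in time polynomial in $L$ a floating point vector $\hat x\in(\CC^*)^n$ such that, for some coefficients $\hat c_{ja}$,
\begin{center}
$\sum_{a\in A_j}\hat c_{ja}\hat x^a=0, \qquad |\hat c_{ja}-c_{ja}|\le\eps|c_{ja}|, \qquad j=1,\dots,n.$
\end{center}
\end{theorem}

The given system may have singular roots, infinitely many roots, or no root at all. The last possibility is why the conclusion is a backward one.

\section{Comparing the different formulations}

One cannot ask for EBS of all the roots in Theorem 1, however many digits are returned. Every permitted perturbation of $x^3-1$ is a binomial. The ratio of two of its roots is a primitive cube root of unity, while a ratio of floating point numbers lies in $\mathbb{Q}(\I)$. Three other natural strengthenings are ruled out, unless P${}={}$NP, by an encoding due to Plaisted \cite{Pl}.

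\begin{theorem}
With $\log(1/\eps)$ counted in the input length, each of the following tasks is NP-hard:
\begin{enumerate}
\item[(a)] computing the $k$th smallest modulus of a root of \eqref{p} to relative accuracy $\eps$;
\item[(b)] for $n=2$ and a system with finitely many roots, computing the $k$th smallest value of $\arg x_2$ to accuracy $\eps$;
\item[(c)] for $n=2$ and $V=0$, finding a vector as in Theorem 3 whenever the system has a root.
\end{enumerate}
\end{theorem}
{\bf Proof}.
Given a 3-SAT formula, assign the first odd primes $q_i$ to its variables. Put $N:=\prod q_i$ and $z_i:=x^{N/q_i}$. As $x$ runs over the $N$th roots of unity, $(z_i)$ runs over all tuples of $q_i$th roots of unity. We read $z_i=1$ as ``true''. Represent a positive literal by $z_i-1$, a negative one by $1+z_i+\dots+z_i^{q_i-1}$, and a clause by the product $Q$ of its literals. The Laurent polynomial
$$ g(x):=(x^N-1)(x^{-N}-1)+\sum_QQ(x)Q(1/x) $$
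has polynomial length, and on the unit circle it is a sum of squared moduli. If the formula is satisfiable, $g$ vanishes at an $N$th root of unity.

If it is not, then at each $N$th root of unity some $|Q|$ is at least $(\max q_i)^{-3}$. On the circle, $|x^N-1|$ is at least the distance from $x$ to these points. For $|\log|x||\le1/N$, the derivatives of $g$ and of the $Q$ are at most $2^b$ with $b$ polynomial. It follows that $|g|\ge2^{-b'}$ within distance $2^{-b'}$ of the circle, with $b'$ polynomial.

Since $g(x)=g(1/x)$, the median modulus of the roots distinguishes the two cases, which gives (a). For (b), take $g(x_1)=0$ and $(x_1-\I)x_2=x_1+\I$. Then $\cos(\arg x_2)=(|x_1|^2-1)/|x_1^2+1|$, and a binary search for the arguments $\pi/2$ and $3\pi/2$ distinguishes the cases. For (c), take the equations $x_1^N-1=0$ and $g(x_1)=0$, and check the residuals of the answer.
\hfill\qed

Whether Theorem 3 holds with an exponent independent of $n$ is left open.

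\section*{Appendix A}

The first lemma is a max-times scaling. The control of cycles by principal minors that it uses also appears in \cite{LS}.

\begin{lemma}
Let ${\mathcal A}_1,\dots,{\mathcal A}_n\subset\mathbb{Q}^n$ be finite, with the $j$th unit vector in ${\mathcal A}_j$. Suppose that every matrix with $j$th row in ${\mathcal A}_j$, for all $j$, has determinant at most $T$ in modulus. For fixed $n$, one can compute in polynomial time rational numbers $\lambda_j>0$ such that $|\alpha_i|\lambda_i\le CT\lambda_j$ for all $i$, $j$ and $\alpha\in{\mathcal A}_j$.
\end{lemma}
{\bf Proof}\\
Give the arc $j\to i$ the weight $m_{ji}:=\max_{\alpha\in{\mathcal A}_j}|\alpha_i|$. Let $\mu_0\ge1$ be the largest geometric mean of the weights on a simple cycle, loops included. For $\mu\ge\mu_0$, let $\lambda_j$ be the largest product of the weights divided by $\mu$ along a path starting at $j$, the empty path included. This maximum is attained on a simple path, and $m_{ji}\lambda_i\le\mu\lambda_j$. The algorithm uses a power of two $\mu\in[\mu_0,2\mu_0)$, so it remains to show that $\mu_0\le CT$.

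Take $\mu=\mu_0$ and a cycle attaining $\mu_0$. Choose rows $\alpha^{(j)}\in{\mathcal A}_j$ that realize its weights. The matrix with entries $\alpha^{(j)}_i\lambda_i/(\mu_0\lambda_j)$ has entries of modulus at most $1$, with equality along the cycle. Matrices with these two properties form a compact set. Each has a nonzero principal minor, since a shortest cycle of nonzero entries has no chords. So some principal minor has modulus at least $c$.

On the other hand, replacing rows by unit vectors shows that all principal minors of $(\alpha_i^{(j)})$ are at most $T$ in modulus. Hence $c\le T/\mu_0$.
\hfill\qed

The second lemma is a simple effective case of analytic parametrization; compare \cite{BN}.

\begin{lemma}
Fix $m$ and $N$, and let $D\ge2$. Let $Y\subset[-D,D]^m\times[-1,1]^N$ be compact and defined by at most $D$ polynomial equations and inequalities of degree at most $D$, with rational coefficients of length at most $\tau$. Suppose that its projection on $\RR^m$ has measure at least $1/D$. Then there are a rational point $v^0$, a radius $r=D^{-C}$ and a holomorphic map $s$ on the complex polydisc $|v-v^0|<r$ such that
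$$ |s(v)-s(v^0)|\le1/8, \qquad (v,s(v))\in Y \ \mbox{ for real } v. $$
One can find $v^0$, and the Taylor coefficients of $s$ up to order $l$ to $b$ bits, in time polynomial in $D,\tau,l,b$. Without the hypothesis on the measure, the procedure returns such data or reports failure.
\end{lemma}
{\bf Proof}\\
Let $s(v)$ be the lexicographically smallest point of the fiber of $Y$ over $v$. With a fixed number of variables, quantifier elimination takes polynomial time and yields $D^{{\mathcal O}(1)}$ polynomials of degree $D^{{\mathcal O}(1)}$ \cite[Chapter 14]{BPR}. We use it to describe the graph of each coordinate $s_i$. Let $Q_i(v,z)$ be the square-free part of the product of $(z-2)(z-3)$ and all nonzero polynomials in this description. Let $\Delta(v)\not\equiv0$ be the product of the leading coefficients and discriminants of the $Q_i$ with respect to $z$. Its degree is at most some $D'=D^{{\mathcal O}(1)}$.

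Consider a polydisc with real center on which $\Delta\ne0$. The roots of $Q_i(v,\cdot)$ are distinct holomorphic functions on it. Over its real points, each describing polynomial has constant sign on every real root and between consecutive real roots. So if one of these points belongs to the projection of $Y$, then all of them do, and $s_i$ coincides with one holomorphic root. This root omits the values $2$ and $3$ and has modulus at most $1$ at the center. Schottky's theorem, applied on lines through the center, bounds it by an absolute constant on the polydisc of half the radius. By the Schwarz lemma, shrinking by a further constant factor gives the bound $1/8$.

It remains to find such a polydisc. Let $\rho>0$, and let $G$ run over $\Delta$ and its partial derivatives of all orders. On a real line in the $i$th coordinate direction where $G\not\equiv0$, the inequality
$$ |\partial_iG|\le|G|/(2m\rho) $$
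fails only within $2m\rho D'$ of a complex root of $G$ on that line. So all these inequalities hold on $[-D,D]^m$ outside a set of measure $C\rho D^{m-1}(D')^{m+2}$. For a suitable $\rho=D^{-{\mathcal O}(1)}$ this is less than $1/D$, and they hold at some point $v$ of the projection.

At that point $|\partial^\alpha\Delta(v)|\le(2m\rho)^{-(\alpha_1+\dots+\alpha_m)}|\Delta(v)|$ for all $\alpha$, and in particular $\Delta(v)\ne0$. For complex $h$ with $|h|\le\rho$, Taylor's formula gives
$$ |\Delta(v+h)-\Delta(v)|\le(e^{1/2}-1)|\Delta(v)|<|\Delta(v)|. $$
Thus some point $v^0$ of the grid of mesh $\rho/2$ lies in the projection and is the center of a polydisc of radius $\rho/2$ on which $\Delta\ne0$. We find one by testing all grid points, again by quantifier elimination. Finally, $s_i(v^0)$ is a simple root of a rational polynomial of polynomial length. Newton's iteration on power series therefore gives the Taylor coefficients in polynomial time.
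\hfill\qed

\section*{Appendix B}

\begin{verbatim}
function x = sparseroot(p,k,tol)
% Outline of the algorithm of Theorem 1, for p(0) nonzero.
% cut(S)   : first shift of S by 0,-3*delta,...,-3*t*delta
%            that passes the test of Lemma 3(a)
% count(Q) : number of zeros of p(exp(w)) in Q, by Lemma 3(b)
compute R, m, delta, eta as in Sections 2.2 and 2.3
theta = height of cut([-R,R])
Q = [-R,R] x [theta,theta+2*pi]
for step = 1:2*m
    if step <= m, S = cut(horizontal midline of Q)
    else,         S = cut(vertical midline of Q)
    end
    split Q along S into Q1 (lower or left) and Q2
    nu = count(Q1)
    if k <= nu, Q = Q1; else, Q = Q2; k = k-nu; end
end
x = exp(center of Q), with relative error at most tol/4
\end{verbatim}

\begin{thebibliography}{99}

\bibitem{AGR} M. Aldi, S. Gharibian, D. Rudolph, An unholy trinity: TFNP, polynomial systems, and the quantum satisfiability problem, arXiv:2412.19623.

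\bibitem{BPR} S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.

\bibitem{BN} G. Binyamini, D. Novikov, Complex cellular structures, Ann. of Math. 190 (2019).

\bibitem{CKS} F. Cucker, P. Koiran, S. Smale, A polynomial time algorithm for Diophantine equations in one variable, J. Symbolic Comput. 27 (1999).

\bibitem{Dem} J.-P. Demailly, Complex Analytic and Differential Geometry, Institut Fourier, 2012.

\bibitem{Hay} W. K. Hayman, Angular value distribution of power series with gaps, Proc. London Math. Soc. 24 (1972).

\bibitem{HS} B. Huber, B. Sturmfels, A polyhedral method for solving sparse polynomial systems, Math. Comp. 64 (1995).

\bibitem{IM} R. Imbach, G. Moroz, Fast evaluation and root finding for polynomials with floating-point coefficients, Proc. ISSAC 2023.

\bibitem{JMSW} G. Jeronimo, G. Matera, P. Solern\'o, A. Waissbein, Deformation techniques for sparse systems, arXiv:math/0608714.

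\bibitem{JS} G. Jindal, M. Sagraloff, Efficiently computing real roots of sparse polynomials, arXiv:1704.06979.

\bibitem{Kaz} B. Ya. Kazarnovskii, On the zeros of exponential sums, Soviet Math. Dokl. 23 (1981).

\bibitem{Kho} A. G. Khovanskii, Fewnomials, American Mathematical Society, 1991.

\bibitem{LS} S. Lin, B. Sturmfels, Polynomial relations among principal minors of a $4\times4$-matrix, J. Algebra 322 (2009).

\bibitem{Mal} G. Malajovich, Complexity of sparse polynomial solving 2: renormalization, arXiv:2005.01223.

\bibitem{MVD} N. Mastronardi, P. Van Dooren, Revisiting the stability of computing the roots of a quadratic polynomial, arXiv:1409.8072.

\bibitem{PPR} G. Paouris, K. Phillipson, J. M. Rojas, A faster solution to Smale's 17th problem I: real binomial systems, arXiv:1901.09739.

\bibitem{Pl} D. A. Plaisted, New NP-hard and NP-complete polynomial and integer divisibility problems, Theoret. Comput. Sci. 31 (1984).

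\bibitem{RY} J. M. Rojas, Y. Ye, On solving fewnomials over intervals in fewnomial time, arXiv:math/0106225.

\bibitem{Sag} M. Sagraloff, A near-optimal algorithm for computing real roots of sparse polynomials, arXiv:1401.6011.

\bibitem{TTV} S. Telen, S. Timme, M. Van Barel, Backward error measures for roots of polynomials, arXiv:2003.09618.

\bibitem{Tij} R. Tijdeman, On the number of zeros of general exponential polynomials, Indag. Math. 33 (1971).

\bibitem{TV} F. Tisseur, M. Van Barel, Min-max elementwise backward error for roots of polynomials and a corresponding backward stable root finder, arXiv:2001.05281.

\bibitem{Wilf} H. S. Wilf, A global bisection algorithm for computing the zeros of polynomials in the complex plane, J. ACM 25 (1978).

\end{thebibliography}

\end{document}
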